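\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal E}

\title{The Exact Decay Rate and the Optimal Gain of the Fourier-filtered Boundary-damped Wave Equation by Finite Differences and Finite Elements as $h\to0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard Finite Difference and Finite Element semi-discretizations of the one-dimensional boundary-damped wave equation on a uniform mesh lose exponential stability as the mesh size $h$ tends to zero. After direct Fourier filtering with parameter $\Gamma\in(0,1)$, \"Ozer and Emran obtained the energy decay rate $\frac{c}{4L}(1-\Gamma)$ for both schemes at the feedback gain $\xi=c$. Here the best decay rate, and the best constant in front of the exponential, are determined as $h\to0$ for every fixed gain $\xi>0$. The result is uniform for $\Gamma$ bounded away from zero and includes the unfiltered schemes. For Finite Differences, the largest limiting rate is $\frac cL\sqrt{1-\Gamma}\,\artanh\sqrt{1-\Gamma}$, more than four times the earlier one. For Finite Elements, the optimal gain is strictly smaller than $c$, and up to this gain the limiting rate equals that of the wave equation itself. The largest limiting Finite Element rate is of order $\sqrt{1-\Gamma}$, rather than $1-\Gamma$, as $\Gamma\to1$. The proofs combine eigenvalue asymptotics with a Blaschke product representation of the tip velocity.
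\end{abstract}

\section{Introduction}

A string of length $L$ with wave speed $c$, fixed at one end and damped at the other with a gain $\xi>0$, is described by
\begin{equation}\label{pde}
\begin{cases}
\ddot v-c^2v_{xx}=0, & 0<x<L,\ t>0,\\
v(0,t)=0,\quad c^2v_x(L,t)=-\xi\dot v(L,t), & t>0.
\end{cases}
\end{equation}
By d'Alembert's formula, the energy $E(t)=\frac12\int_0^L(|\dot v|^2+c^2|v_x|^2)\,dx$ is multiplied by $\big(\frac{c-\xi}{c+\xi}\big)^2$ in every time interval of length $2L/c$. For $\xi\ne c$, the best estimate of the form $E(t)\le Me^{-\sigma t}E(0)$ has
\begin{equation}\label{pderate}
\sigma=\frac cL\log\left|\frac{c+\xi}{c-\xi}\right|,\qquad M=e^{2\sigma L/c}.
\end{equation}

Standard Finite Differences (FD) and linear Finite Elements (FEM) do not retain a positive rate as $h\to0$. This was observed by Banks, Ito and Wang \cite{BIW}, and Peichl and Wang \cite{PW} analyzed it through the roots of the characteristic polynomials. Direct Fourier filtering was introduced for observability by Infante and Zuazua \cite{IZ}, and it was applied to the stabilization of the FD model in \cite{EBM}. Other remedies add numerical dissipation \cite{TZ,DIM} or change the scheme \cite{LG}. Recently, Ayd{\i}n \cite{Ay} characterized the uniformly observable members of a large class of unfiltered schemes. Eigenvalue problems for discretized radiation conditions are discussed in \cite{BHLS}.

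The work closest to ours is that of \"Ozer and Emran \cite{OE}. They filter the closed-loop system itself, keeping the eigenvalues with $h^2|\lambda|^2\le4c^2\Gamma$ (FD) or $h^2|\lambda|^2\le12c^2\Gamma$ (FEM). Their main estimate \cite[Theorems 7, 8 and Section 5]{OE}, derived from a Lyapunov functional, is
\begin{equation}\label{OE}
E_h(t)\le\frac{c+\delta L}{c-\delta L}\,e^{-\delta(1-L\delta/c)(1-\Gamma)t}E_h(0),\qquad 0<\delta<\frac{2\xi c^2}{L(c^2+\xi^2)},
\end{equation}
with a slightly smaller range of $\delta$ for FD. The largest exponent in \eqref{OE} is $\frac c{4L}(1-\Gamma)$, obtained at $\xi=c$ for both schemes. We know of no better explicit rate for these filtered models.

In this paper, \eqref{OE} is replaced by the discrete counterpart of \eqref{pderate}. A numerical wave of a given frequency has a round-trip time $\tau$, and its amplitude is multiplied by a factor $r$ at the damped end. Over the retained frequencies, let $\sigma$ be the minimum of $2\tau^{-1}\log(1/r)$ and let $T$ be the maximum of $\tau$. For fixed $\xi>0$ and $\Gamma\in(0,1)$ we prove that, as $h\to0$,
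\[
E_h(t)\le\big(e^{\sigma T}+o(1)\big)e^{-\sigma_ht}E_h(0)\quad\text{for all }t\ge0,\qquad \sigma_h=\sigma+O(h),
\]
where $-\sigma_h/2$ is the spectral abscissa of the filtered model. Neither the rate $\sigma_h$ nor the constant $e^{\sigma T}$ can be improved, and the estimate remains uniform as the filter is removed (Theorems \ref{thm:rate} and \ref{thm:main}). Theorem \ref{thm:env} gives the limit of the worst-case energy ratio at all but countably many times, and Theorem \ref{thm:gain} gives the optimal gains. These results concern sufficiently small $h$, and the threshold is not computed. No result of \cite{OE} is used.

The idea of predicting growth or decay from group velocities and reflection coefficients is classical; see Trefethen \cite{Tr}. The difficulty lies in proving the prediction for all data and all times, uniformly in $h$. The system matrix is not normal, and at the optimal gains its retained eigenvectors do not even form a uniform Riesz basis. We therefore work with the tip velocity and its Blaschke product, as in the functional model of a dissipative operator \cite{Ni}. Two inequalities for exponential sums are taken from \cite{GV,MV}.

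\section{Semi-discretizations and the Filtered Solutions}

Rescale so that $c=L=1$. To return to the original variables, replace $\xi$ by $\xi/c$ and $h$ by $h/L$, multiply rates by $c/L$, and multiply times by $L/c$. Let $h=1/n$, $v_j(t)\approx v(jh,t)$, $v_0=0$, and $v=(v_1,\dots,v_n)^{\rm T}$. Thus $n$ is the number $N+1$ of \cite{OE}. Both schemes have the form
\begin{equation}\label{scheme}
\mathbf M\ddot v+n^2\mathbf Kv+\xi n\,\dot v_n\,e_n=0,\qquad
E_h=\frac h2\big(\dot v^*\mathbf M\dot v+n^2v^*\mathbf Kv\big).
\end{equation}
Here $e_n$ is the last coordinate vector, and $\mathbf K={\rm tridiag}(-1,2,-1)$ with its last diagonal entry replaced by $1$. For FD, $\mathbf M$ is the identity and we set $\Omega=2n$. For FEM, $\mathbf M=\frac16{\rm tridiag}(1,4,1)$ with its last diagonal entry replaced by $\frac13$, and we set $\Omega=\sqrt{12}\,n$. Multiplying \eqref{scheme} by $h\dot v^*$ gives
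\begin{equation}\label{diss}
\dot E_h=-\xi|\dot v_n|^2 .
\end{equation}
Let $\mathcal A_h$ be the matrix of \eqref{scheme} acting on $(v,\dot v)$. Its $2n$ eigenvalues, counted with algebraic multiplicity, are written $\lambda_k=-a_k+i\omega_k$.

\begin{Lem}\label{lem:basic}
Every eigenvector has $v_n\neq0$. Moreover, $a_k>0$ for all $k$, $\sum_ka_k\le6\xi n$, and every nonreal eigenvalue satisfies $|\lambda_k|<\Omega$.
\end{Lem}

\begin{proof}
An eigenvector $(v,\lambda v)$ satisfies
\[
(v^*\mathbf Mv)\lambda^2+\xi n|v_n|^2\lambda+n^2v^*\mathbf Kv=0 .
\]
If $v_n=0$, then $\lambda$ is imaginary. The entries next to the diagonal of $\lambda^2\mathbf M+n^2\mathbf K$ are then nonzero, and back substitution gives $v=0$. Hence $v_n\ne0$, the quadratic has positive coefficients, and $\Re\lambda<0$. A nonreal root has $|\lambda|^2=n^2v^*\mathbf Kv/v^*\mathbf Mv$. This is less than $\Omega^2$, since for both schemes
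\[
\Omega^2v^*\mathbf Mv-n^2v^*\mathbf Kv\ge n^2\sum_{j=1}^n|v_j+v_{j-1}|^2>0 .
\]
Finally, $\sum a_k=-\operatorname{tr}\mathcal A_h=\xi n(\mathbf M^{-1})_{nn}$, and $\mathbf M\ge\frac16$ by diagonal dominance.
\end{proof}

\subsection{Direct Fourier filtering}

For $0<\Gamma<1$, an eigenvalue is \emph{retained} if $|\lambda_k|^2\le\Gamma\Omega^2$. The value $\Gamma=1$ stands for the unfiltered scheme, in which all eigenvalues are retained. Let $\mathcal C_h(\Gamma)$ be the sum of the generalized eigenspaces of the retained eigenvalues, and define
\[
\sigma_h=2\min_{\lambda_k\text{ retained}}a_k,\qquad
\cE_h(t)=\sup_{0\ne(v,\dot v)(0)\in\mathcal C_h(\Gamma)}\frac{E_h(t)}{E_h(0)},\qquad
M_h=\sup_{t\ge0}e^{\sigma_ht}\cE_h(t).
\]
A slowest eigenvector shows that $\cE_h(t)\ge e^{-\sigma_ht}$. So no rate above $\sigma_h$ is possible, and $M_h\in[1,\infty]$ is the best constant at the rate $\sigma_h$. We allow complex data. This does not change $\cE_h$, because $\mathcal C_h(\Gamma)$ is invariant under conjugation and the energies of the real and imaginary parts add.

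\subsection{Round-trip times and reflection coefficients}

The two schemes are treated together by means of the functions
\[
\begin{array}{llll}
\text{FD:}&\zeta(\theta)=e^{i\theta},& d(\theta)=1,&\phi(\theta)=2\theta,\\[2pt]
\text{FEM:}&\zeta(\theta)=\cos\theta,& d(\theta)=1+2\sin^2\theta,&\phi(\theta)=2\arctan(\sqrt3\tan\theta).
\end{array}
\]
In both cases $\phi$ is the odd primitive of $h\Omega/d$. It does not depend on $h$, it is holomorphic near $I=[-\frac\pi2,\frac\pi2]$, and $\phi(\frac\pi2)=\pi$. Put
\[
p(\theta)=\xi+\zeta(\theta),\qquad R(\theta)=\frac{\xi-\zeta(-\theta)}{p(\theta)},\qquad W(\theta)=e^{2in\phi(\theta)} .
\]
Since $\Re p\ge\xi$ on $I$, the function $R$ is holomorphic near $I$. Note that $R(\pm\frac\pi2)=W(\pm\frac\pi2)=1$, and that $R(-u)=\overline{R(u)}$ for $u\in I$. For $u\in I$ define
\begin{equation}\label{symbols}
\begin{gathered}
r(u)=|R(u)|,\qquad \ell(u)=-\log r(u)=\artanh\frac{2\xi\cos u}{\xi^2+|\zeta(u)|^2},\\
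\tau(u)=\frac2{d(u)\cos u}=\frac{2n\phi'(u)}{\Omega\cos u},\qquad a(u)=\frac{\ell(u)}{\tau(u)} .
\end{gathered}
\end{equation}
These functions are even. The function $r$ has at most two zeros, and $\ell=a=+\infty$ there. On compact subsets of $\{r>0\}$, the functions $\ell$ and $a$ are smooth, and
\begin{equation}\label{sizes}
\ell(u)\asymp1-r(u)^2\asymp\cos u,\qquad a(u)\asymp\cos^2u,\qquad |a'(u)|\le C\cos u .
\end{equation}
Throughout, constants may depend on $\xi$ and on other fixed parameters, but not on $h$ or on the index of an eigenvalue.

With $Z=\sqrt{1-\Gamma}$ and $u_\Gamma=\arcsin\sqrt\Gamma$, set
\begin{equation}\label{limits}
\sigma(\Gamma,\xi)=\min_{|u|\le u_\Gamma}2a(u),\qquad T(\Gamma)=\max_{|u|\le u_\Gamma}\tau(u),\qquad M(\Gamma,\xi)=e^{\sigma(\Gamma,\xi)T(\Gamma)} .
\end{equation}
As $\Gamma\to1$, we have $\sigma=O(Z^2)$ and $T=O(1/Z)$. We therefore put $M(1,\xi)=1$. Then $\sigma$ and $M$ are finite and continuous in $\Gamma\in(0,1]$. Closed formulas are given in Section \ref{sec:gain}.

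\section{Spectral Estimates as $h\to0$}

The substitution
\begin{equation}\label{param}
\lambda=i\Omega\sin\theta=-\Omega\cos u\sinh y+i\Omega\sin u\cosh y,\qquad\theta=u+iy,
\end{equation}
maps $\{|u|<\frac\pi2,\ y>0\}$ conformally onto $\{\Re\lambda<0\}$. Let $\theta_k=u_k+iy_k$ correspond to $\lambda_k$. Since $|\sin\theta|^2=\sin^2u+\sinh^2y$,
\begin{equation}\label{retained}
|u_k|\le u_\Gamma\quad\text{for every retained eigenvalue.}
\end{equation}
The eigenvalues are the zeros of the real polynomial $D(\lambda)=\det(h^2\lambda^2\mathbf M+\mathbf K+\xi h\lambda e_ne_n^{\rm T})$. Their Blaschke product is
\[
B(\lambda)=\frac{D(\lambda)}{D(-\lambda)}=\prod_k\frac{\lambda-\lambda_k}{\lambda+\bar\lambda_k}.
\]
Any subproduct $B_0$ has modulus one on the imaginary axis. With the sum and product taken over its zeros, it satisfies
\begin{equation}\label{blaschke}
|B_0'(i\omega)|=\sum\frac{2a_k}{|i\omega-\lambda_k|^2},\qquad
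|B_0(\lambda)|^{-2}=\prod\Big(1+\frac{4xa_k}{|\lambda-\lambda_k|^2}\Big)\quad(\Re\lambda=-x\le0).
\end{equation}

\begin{Lem}\label{lem:char}
For $\theta$ in a fixed neighborhood of $I$ and $\lambda=i\Omega\sin\theta$,
\begin{equation}\label{char}
2\cos\theta\,D(\lambda)=d^n\,p\,e^{-in\phi}\,(W-R),\qquad
B(\lambda)=\frac{p(\theta)}{p(-\theta)}\,\frac{W(\theta)-R(\theta)}{1-R(-\theta)W(\theta)} .
\end{equation}
\end{Lem}

\begin{proof}
For FEM, $d\cos\phi=1-4\sin^2\theta$ and $d\sin\phi=\sqrt{12}\sin\theta\cos\theta$. For both schemes, the matrix defining $D$, divided by $d$, is therefore ${\rm tridiag}(-1,2\cos\phi,-1)+\kappa e_ne_n^{\rm T}$, where
\[
\kappa=-1+2i\xi\sin\theta\quad\text{(FD)},\qquad \kappa=-\cos\phi+i\xi\frac{\sin\phi}{\cos\theta}\quad\text{(FEM)}.
\]
Its determinant is $(\sin(n+1)\phi+\kappa\sin n\phi)/\sin\phi$. Hence
\[
2\cos\theta\,D=d^n\big[(\zeta(\theta)+\xi)e^{in\phi}+(\zeta(-\theta)-\xi)e^{-in\phi}\big],
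\]
which is the first formula. Dividing it by the same formula at $-\theta$ gives the second.
\end{proof}

For FD, $W=R$ is a form of the characteristic equation studied in \cite{PW}, where the roots are located branch by branch. We follow that idea, but need relative errors that are uniform up to the ends of $I$.

\begin{Lem}\label{lem:chain}
Let $J\subset I$ be a closed interval of positive length on which $r>0$. There is $\eta>0$ such that the following holds for small $h$. The eigenvalues with $u_k\in J$ and $y_k<\eta$ are simple, and every subinterval of $J$ of length $Ch$ contains one of these $u_k$. When numbered by increasing $u_k$, they satisfy
\begin{align}
&a_k=a(u_k)(1+O(h)),\qquad 1-|\lambda_k|^2/\Omega^2=\cos^2u_k\,(1+O(h^2)),\label{re}\\
&\lambda_{k+1}-\lambda_k=\frac{2\pi i}{\tau(\tilde u_k)}(1+O(h)),\qquad\tilde u_k=\tfrac12(u_k+u_{k+1}),\label{gap}\\
&|B'(\lambda_k)|=\frac{\tau(u_k)}{2\sinh\ell(u_k)}(1+O(h)).\label{der}
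\end{align}
If $J$ contains an endpoint of $I$, the nearest $u_k$ is at distance $\frac{\pi h}{\phi'(\pi/2)}(1+O(h))$ from it.
\end{Lem}

We call these eigenvalues the \emph{chain} over $J$.

\begin{proof}
Let $V=\{\operatorname{dist}(u,J)<\eta,\ |y|<\eta\}$. Choose $\eta$ so that, near $\overline V$, the function $R$ has a holomorphic logarithm and $\Re\phi'\ge C^{-1}$. On $V$, the equation $W=R$ means
\[
\Phi(\theta):=\phi(\theta)+\tfrac{ih}2\log R(\theta)\in\pi h\mathbb Z .
\]
For small $h$, $\Re\Phi'$ is bounded below on the convex set $V$. Thus $\Phi$ is injective and the roots are simple. The imaginary part of the equation reads
\begin{equation}\label{impart}
\int_0^y\Re\phi'(u+is)\,ds=-\tfrac h2\log|R(u+iy)| .
\end{equation}
This first gives $y=O(h)$. For $u\in J$, it then gives $\phi'(u)y(1+O(h))=\frac h2(\ell(u)+O(|y|))$, that is,
\begin{equation}\label{y}
y=\frac{h\,\ell(u)}{2\phi'(u)}(1+O(h))=O(h\cos u).
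\end{equation}
By \eqref{char}, the roots with $u\in J$ and $|u|<\frac\pi2$ are exactly the eigenvalues in question. Now \eqref{re} follows from \eqref{param} and \eqref{y}.

Suppose that a real point $u^0$ within $\eta/2$ of $J$ satisfies $\phi(u^0)=\pi hk$ with $k\in\mathbb Z$. Rouch\'e's theorem on $|\theta-u^0|=Ch$ yields a root $\theta_k=u^0+O(h)$ of $\Phi=\pi hk$. By injectivity, every root with $u\in J$ arises in this way. Subtracting consecutive equations gives
\[
\theta_{k+1}-\theta_k=\frac{\pi h}{\phi'(u_k)}(1+O(h)).
\]
This proves the assertions on the positions of the $u_k$, since an endpoint of $I$ that lies in $J$ is itself a root of $W=R$.

By \eqref{y} and the concavity of the cosine on $I$, we have $\cos\frac{\theta_k+\theta_{k+1}}2=\cos\tilde u_k\,(1+O(h))$. So \eqref{gap} follows from
\[
\lambda_{k+1}-\lambda_k=2i\Omega\cos\frac{\theta_k+\theta_{k+1}}2\,\sin\frac{\theta_{k+1}-\theta_k}2 .
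\]
Finally, \eqref{char} gives, at $\theta=\theta_k$,
\[
B'(\lambda_k)=\frac{p(\theta)}{p(-\theta)}\cdot\frac{2in\phi'(\theta)R(\theta)-R'(\theta)}{(1-R(-\theta)R(\theta))\,i\Omega\cos\theta}.
\]
By \eqref{sizes} and \eqref{y}, $1-R(-\theta)R(\theta)=(1-r(u_k)^2)(1+O(h))$ and $\cos\theta=\cos u_k\,(1+O(h))$. Also $|p(u_k)|=|p(-u_k)|$. Hence $|B'(\lambda_k)|$ equals $\tau r/(1-r^2)$ at $u_k$, times $1+O(h)$. This is \eqref{der}.
\end{proof}

The next lemma shows that the chains contain all slowly decaying modes, and it controls the other eigenvalues collectively.

\begin{Lem}\label{lem:strip}
Fix $b>0$. Remove from $I$ sufficiently small open intervals, independent of $h$, around the zeros of $r$. At most three closed intervals remain. For small $h$ the following hold.
\begin{enumerate}
\item[(i)] Every eigenvalue with $a_k\le2b$ belongs to the chain over one of these intervals. Two distinct such eigenvalues satisfy $|\omega_j-\omega_k|\ge C^{-1}\cos u_k$. If they belong to different chains, then $|\omega_j-\omega_k|\ge C^{-1}\Omega$.
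\item[(ii)] The subproduct $B_*$ over the eigenvalues with $a_k>2b$ satisfies $|B_*(-b+i\omega)|\ge C^{-1}$ for all $\omega\in\mathbb R$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) If $a_k\le2b$, then $\sin\theta_k$ is within $2b/\Omega$ of $[-1,1]$ by Lemma \ref{lem:basic}. Thus $y_k\to0$ uniformly. By \eqref{char},
\[
|R(\theta_k)|=e^{-2n\Im\phi(\theta_k)},\qquad \Im\phi(\theta_k)\asymp y_k .
\]
Choose $\epsilon_0>0$ so that $r(u)\ge\frac34$ when $\cos u\le\epsilon_0$. If $\cos u_k>\epsilon_0$, then $\Omega\epsilon_0y_k\le2b$ by \eqref{param}, so $|R(\theta_k)|\ge C^{-1}$. In either case $r(u_k)$ is bounded below independently of $h$, which proves the first assertion. Within a chain, the separation follows from \eqref{gap} and $2\cos\tilde u_k\ge\cos u_k+\cos u_{k+1}$. Between chains, it follows from $\omega_k/\Omega=\sin u_k+O(h^2)$.

(ii) If $|\omega_k|>(1-2\eta_1)\Omega>0$, then $\sin\theta_k$ is within $2\sqrt{\eta_1}$ of $\pm1$, because $|\lambda_k|<\Omega$. For a small fixed $\eta_1>0$, this puts $\theta_k$ so close to $\pm\frac\pi2$ that Lemma \ref{lem:chain} applies and gives $a_k<2b$. Hence all zeros of $B_*$ have $|\omega_k|\le(1-2\eta_1)\Omega$.

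For $|\omega|\ge(1-\eta_1)\Omega$, Lemma \ref{lem:basic} and \eqref{blaschke} now give $|B_*'(i\omega)|\le12\xi n/(\eta_1\Omega)^2\le C$. For $|\omega|\le(1-\eta_1)\Omega$, the parameter $\theta$ in \eqref{char} is real, $|1-R(-\theta)W|\ge1-r\ge C^{-1}$, and $|dW/d\omega|=\tau\le C$. In this range, therefore, $|B_*'(i\omega)|\le|B'(i\omega)|\le C$. Since $|-b+i\omega-\lambda_k|\ge\frac12|i\omega-\lambda_k|$ when $a_k>2b$, \eqref{blaschke} yields
\[
|B_*(-b+i\omega)|^{-2}\le\exp\big(8b|B_*'(i\omega)|\big)\le C.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate}
Fix $\xi>0$ and $\Gamma_0\in(0,1)$. For both schemes, as $h\to0$,
\[
\sigma_h=\sigma(\Gamma,\xi)+O\big(h\sqrt{1-\Gamma}+h^2\big)\quad\text{uniformly in }\Gamma\in[\Gamma_0,1].
\]
Without filtering,
\[
\sigma_h^{FD}=\frac{\pi^2\xi}{2(1+\xi^2)}h^2+O(h^3),\qquad \sigma_h^{FEM}=\frac{9\pi^2}{2\xi}h^2+O(h^3).
\]
\end{theorem}

\begin{proof}
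Apply Lemma \ref{lem:strip} with $b=\sigma(\Gamma_0,\xi)+1$. Take the removed intervals so small that $a>b$ on them. Let $u_*\in[0,u_\Gamma]$ attain the minimum in \eqref{limits}. By \eqref{sizes}, $\cos^2u_*\le C\sigma\le CZ^2$.

Lemma \ref{lem:chain} provides an eigenvalue with $u_k\in[u_*-Ch,u_*-h]$. For small $h$ we have $|u_k|\le u_\Gamma-h$, so $\cos u_k\ge Z+C^{-1}h$. By \eqref{re}, this eigenvalue is retained. Then \eqref{sizes} and \eqref{re} give
\[
\sigma_h\le2a_k\le\sigma+Ch(Z+h).
\]
In particular, a slowest retained eigenvalue belongs to a chain. Applying \eqref{retained} and \eqref{re} to it gives $\sigma_h\ge\sigma(1-Ch)\ge\sigma-ChZ^2$.

For $\Gamma=1$, it follows that a slowest eigenvalue has $\cos u_k=O(h)$. Near $\pm\frac\pi2$ we have $2a(u)=A\cos^2u\,(1+O(\cos^2u))$, with $A=2\xi/(1+\xi^2)$ for FD and $A=6/\xi$ for FEM. Use the last assertion of Lemma \ref{lem:chain}, with $\phi'(\frac\pi2)=2$ and $\phi'(\frac\pi2)=2/\sqrt3$, respectively.
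\end{proof}

\section{Sharp Exponential Stability as $h\to0$}

Write $\|f\|_t$ for the norm of $L^2(t,\infty)$. The \emph{output} of a filtered solution is $f=\sqrt\xi\,\dot v_n$. By \eqref{diss} and Lemma \ref{lem:basic},
\begin{equation}\label{output}
E_h(t)=\|f\|_t^2 ,
\end{equation}
and every linear combination of retained exponentials $e^{\lambda_kt}$ is an output. The Laplace transform $\hat f(\lambda)=\int_0^\infty e^{-\lambda t}f\,dt$ is a strictly proper rational function. Its poles are retained eigenvalues, and their orders do not exceed the algebraic multiplicities.

Let $B_0$ be any subproduct of $B$ that cancels these poles. Then $F=B_0\hat f$ is strictly proper, and its poles lie in $\Re\lambda>0$. By Plancherel's theorem,
\begin{equation}\label{hardy}
F(\lambda)=\int_0^\infty e^{\lambda s}g(s)\,ds,\quad\|g\|_0=\|f\|_0,\qquad
\frac1{2\pi}\int_{\mathbb R}|F(-x+i\omega)|^2d\omega\le\|f\|_0^2\quad(x\ge0),
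\end{equation}
for some $g\in L^2(0,\infty)$ and all $\Re\lambda\le0$.

\subsection{Bounded times}

For $\Gamma\in(0,1)$ define, with the convention $0^0=1$, the nonincreasing function
\[
\cE(t)=\sup_{|u|<u_\Gamma}r(u)^{2\lfloor t/\tau(u)\rfloor}.
\]

\begin{theorem}\label{thm:env}
Fix $\xi>0$, and let the filtering parameters satisfy $\Gamma_h\to\Gamma\in(0,1)$ as $h\to0$. For both schemes and all $0\le t'<t$,
\[
\cE(t)\le\liminf_{h\to0}\cE_h(t)\le\limsup_{h\to0}\cE_h(t)\le\cE(t').
\]
In particular, $\cE_h(t)\to\cE(t)$ at every continuity point of $\cE$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $|u|<u_\Gamma$ with $r(u)>0$, and write $a,\tau,r$ for the values at $u$. Choose $k=k(h)$ in a chain around $u$ so that $u_k\to u$. By Lemma \ref{lem:chain}, for each fixed $j\in\mathbb Z$ the eigenvalue $\lambda_{k+j}$ is retained for small $h$, and $\lambda_{k+j}-i\omega_k\to-a+2\pi ij/\tau$. Apply \eqref{output} to fixed finite combinations of these exponentials. This gives
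\[
\liminf_{h\to0}\cE_h(t)\ge\frac{\int_t^\infty e^{-2as}|P(s)|^2ds}{\int_0^\infty e^{-2as}|P(s)|^2ds}
\]
for every nonzero $\tau$-periodic trigonometric polynomial $P$. By density, the same holds for every nonzero $\tau$-periodic $P\in L^2_{\rm loc}$. Let $m=\lfloor t/\tau\rfloor$, and let $P$ be the indicator of $(t-m\tau,\tau)+\tau\mathbb Z$. The quotient is then $e^{-2am\tau}=r^{2m}$. A zero $u$ of $r$ contributes to $\cE(t)$ only if $t<\tau(u)$, and then nearby points contribute the same value $1$.

\emph{Upper bound.} For $|u|\le u_\Gamma$, let $m\ge0$ be the largest integer with $m\tau(u)<t$. Then $\lfloor t'/\tau(u')\rfloor\le m$ for all $u'$ near $u$, so $r(u)^{2m}\le\cE(t')$. Fix $\epsilon>0$. By compactness, $[-\sqrt\Gamma,\sqrt\Gamma]$ is covered by finitely many open intervals $U_j\Subset(-1,1)$, $j\ge1$, for which there are integers $m_j\ge0$ and $\eta>0$ with
\begin{equation}\label{cover}
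m_j\tau(u)\le t-\eta,\qquad r(u)^{m_j}\le\cE(t')^{1/2}+\epsilon\qquad\text{whenever }\sin u\in U_j .
\end{equation}
Choose a smooth nonnegative partition of unity $\chi_0+\sum_{j\ge1}\chi_j=1$ on $\mathbb R$, with $\chi_j\in C_c^\infty(U_j)$ for $j\ge1$ and $\chi_0=0$ near $[-\sqrt\Gamma,\sqrt\Gamma]$.

Let $f$ be an output and let $\psi\in C_c^\infty(0,\infty)$, with $\|f\|_0=\|\psi\|_0=1$. Put $G(\lambda)=\int_0^\infty e^{\lambda s}\psi\,ds$. Then
\begin{equation}\label{pairing}
\int_0^\infty f(t+s)\psi(s)\,ds=\frac1{2\pi}\sum_{j\ge0}\int_{\mathbb R}\chi_j(\omega/\Omega)\,e^{i\omega t}\hat f(i\omega)G(i\omega)\,d\omega .
\end{equation}
Let $B_\Gamma$ be the subproduct over the retained eigenvalues. For $j=0$, write $e^{t\lambda}\hat f=H_0F_0$ with $F_0=B_\Gamma\hat f$ and $H_0=e^{t\lambda}/B_\Gamma$. For $j\ge1$, put $F_j=B\hat f$. By \eqref{char},
\begin{equation}\label{split}
e^{t\lambda}\hat f=e^{t\lambda}\Big(\frac RW\Big)^{m_j}\hat f+H_jF_j,\qquad
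H_j=e^{t\lambda}\frac{p(-\theta)}{p(\theta)}\big(1-R(-\theta)W\big)\sum_{l=0}^{m_j-1}\frac{R^l}{W^{l+1}} .
\end{equation}
On the imaginary axis $|R/W|=r$. So by \eqref{cover} and the Cauchy--Schwarz inequality, the first terms in \eqref{split} together contribute at most $\cE(t')^{1/2}+\epsilon$ to \eqref{pairing}. It remains to show that the terms $H_jF_j$, $j\ge0$, contribute $o(1)$.

Fix $X>0$. We claim that for small $h$, depending on $X$, each $H_j$ is holomorphic near the set $\{-x+i\omega:0\le x\le X,\ \omega/\Omega\in\operatorname{supp}\chi_j\}$ and satisfies there
\begin{equation}\label{Hbound}
|H_j(-x+i\omega)|\le C_0e^{-\eta x},\qquad C_0\text{ independent of }X .
\end{equation}
For $j=0$, all retained eigenvalues are at distance at least $C^{-1}\Omega$ from this set. Lemma \ref{lem:basic} and \eqref{blaschke} give $|B_\Gamma|^{-2}\le e^{CXh}$, and $\eta\le t$. For $j\ge1$, let $\sin u=\omega/\Omega$. On the set in question, $\theta=u+O(h)$, and the $\lambda$-derivative of $2in\phi(\theta)$ is $\tau(u)+O(h)$. Hence $|W|=e^{-x\tau(u)}(1+O(h))$, and \eqref{Hbound} follows from \eqref{cover} and \eqref{split}.

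Now let $Q_j(x)=\frac1{2\pi}\int\chi_j(\omega/\Omega)(H_jF_jG)(-x+i\omega)\,d\omega$. On holomorphic functions of $-x+i\omega$ we have $\partial_x=i\partial_\omega$, and $G$ decays rapidly in vertical strips. Integration by parts therefore gives
\[
Q_j'(x)=-\frac i{2\pi\Omega}\int\chi_j'(\omega/\Omega)(H_jF_jG)(-x+i\omega)\,d\omega .
\]
By \eqref{hardy}, the same bound for $G$, and \eqref{Hbound},
\[
|Q_j(0)|\le|Q_j(X)|+\int_0^X|Q_j'|\,dx\le C_0e^{-\eta X}+\frac{C_0\|\chi_j'\|_\infty}{\eta\,\Omega}.
\]
This bound is independent of $f$ and $\psi$. Take the supremum of the modulus of \eqref{pairing} over $f$ and $\psi$. Then let $h\to0$, $X\to\infty$ and $\epsilon\to0$, in this order.
\end{proof}

\subsection{Large times}

The errors in Theorem \ref{thm:env} are additive, so that theorem does not give the exact rate for $t\to\infty$. For this we use two known results on exponential sums.

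\begin{Lem}\label{lem:sums}
Let $\lambda_k=-a_k+i\omega_k$ be finitely many numbers with $a_k>0$ and $|\omega_j-\omega_k|\ge\Delta_k>0$ for $j\ne k$. Let $\beta_k\in\mathbb C$.
\begin{enumerate}
\item[(i)] We have $\big\|\sum\beta_ke^{\lambda_ks}\big\|_0^2\le\sum\big(\frac1{2a_k}+\frac{84}{\Delta_k}\big)|\beta_k|^2$.
\item[(ii)] Suppose that $\Delta_k\ge2\pi/T_1$ and $|a_k-\alpha|\le\delta<\alpha/2$ for all $k$. With $\gamma(\mu)^2=T_1/(1-e^{-\mu T_1})$,
\[
\Big\|\sum\beta_ke^{\lambda_ks}\Big\|_0\le\Big(\gamma(2\alpha)+\frac{2\delta}{\alpha-2\delta}\gamma(\alpha)\Big)\Big(\sum|\beta_k|^2\Big)^{1/2}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Under the stated hypotheses, the theorem of Montgomery and Vaaler \cite{MV} asserts that
\[
\Big|\sum_{j\ne k}\frac{\beta_j\bar\beta_k}{\lambda_j+\bar\lambda_k}\Big|\le84\sum_k\frac{|\beta_k|^2}{\Delta_k}.
\]
Expanding the square gives (i).

Graham and Vaaler \cite{GV} constructed, for each $\nu>0$, an entire function of exponential type at most $2\pi$ that majorizes $e^{-\nu s}\mathbf 1_{s\ge0}$ on $\mathbb R$ and has integral $(1-e^{-\nu})^{-1}$; see also \cite[Proposition 4.1]{CH}. Take $\nu=\mu T_1$ and evaluate this majorant at $s/T_1$. Its Fourier transform then vanishes for $|\omega|\ge2\pi/T_1$, so
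\[
\int_0^\infty e^{-\mu s}\Big|\sum\beta_ke^{i\omega_ks}\Big|^2ds\le\gamma(\mu)^2\sum|\beta_k|^2 .
\]
Now expand
\[
\sum_k\beta_ke^{\lambda_ks}=\sum_{l\ge0}\frac{s^l}{l!}e^{-\alpha s}\sum_k\beta_k(\alpha-a_k)^le^{i\omega_ks}.
\]
For $l=0$, use the last inequality with $\mu=2\alpha$. For $l\ge1$, use it with $\mu=\alpha$, together with $s^l/l!\le(2/\alpha)^le^{\alpha s/2}$. Summing over $l$ gives (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $\xi>0$ and $\Gamma_0\in(0,1)$. For both schemes, $M_h\to M(\Gamma,\xi)$ as $h\to0$, uniformly in $\Gamma\in[\Gamma_0,1]$. Thus for every $\epsilon>0$ there is $h_0=h_0(\xi,\Gamma_0,\epsilon)>0$ such that, for $h\le h_0$, $\Gamma\in[\Gamma_0,1]$ and all initial data in $\mathcal C_h(\Gamma)$,
\begin{equation}\label{main}
E_h(t)\le\big(M(\Gamma,\xi)+\epsilon\big)\,e^{-\sigma_ht}E_h(0),\qquad t\ge0 .
\end{equation}
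For these $h$ and $\Gamma$, \eqref{main} fails if $M+\epsilon$ is replaced by $M-\epsilon$, or if $\sigma_h$ is replaced by a larger number.
\end{theorem}

\begin{proof}
By compactness and the continuity of $M$, it suffices to show that $M_h\to M(\Gamma,\xi)$ along any sequence $h\to0$ with filtering parameters $\Gamma_h\to\Gamma\in(0,1]$. Write $\sigma,T,M$ for the values \eqref{limits} at $\Gamma$. Put $\alpha=\sigma/2$ and $b=\alpha+1$. By Theorem \ref{thm:rate}, $\sigma_h\to2\alpha$.

\emph{Step 1: groups of slow modes.} Let $f$ be an output with $\|f\|_0=1$, and let $F=B\hat f$. Let $S$ be any set of retained eigenvalues with $a_k\le2b$. These are simple, so the corresponding part of $f$ is
\[
f_S(s)=\sum_S\frac{F(\lambda_k)}{B'(\lambda_k)}e^{\lambda_ks}.
\]
Suppose that weights $w_k>0$ satisfy $\|\sum_S\beta_ke^{\lambda_ks}\|_0^2\le\sum_Sw_k|\beta_k|^2$ for all $\beta$. Taking $\beta_k=\overline{F(\lambda_k)}/w_k$ and integrating against the function $g$ of \eqref{hardy} shows that $\sum_S|F(\lambda_k)|^2/w_k\le1$. Applying the weighted inequality to $f_S(t+\cdot)$ then gives
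\begin{equation}\label{group}
\|f_S\|_t\le\max_S\frac{w_k\,e^{-a_kt}}{|B'(\lambda_k)|}.
\end{equation}
By Lemmas \ref{lem:strip}(i) and \ref{lem:sums}(i), we may always take $w_k=\frac1{2a_k}+\frac C{\cos u_k}$. For this choice, \eqref{sizes}, \eqref{re} and \eqref{der} yield
\begin{equation}\label{weights}
\frac{w_k}{|B'(\lambda_k)|}\le\frac{\sinh\ell(u_k)}{\ell(u_k)}(1+C\cos u_k)(1+Ch)\le1+C(\cos u_k+h).
\end{equation}

\emph{Step 2: removal of the faster modes.} Fix a small $\delta\in(0,1)$. Split $f=f_1+f_2+f_3$ according to whether $a_k\le\alpha+\delta$, $\alpha+\delta<a_k\le2b$, or $a_k>2b$. The part $f_3$ may contain polynomial factors. By \eqref{group} and \eqref{weights},
\[
\|f_1\|_0\le C,\qquad\|f_2\|_t\le Ce^{-(\alpha+\delta)t},
\]
where, here and below, $C$ is independent of $\delta$. Hence $\|f_3\|_0\le C$. The Fourier transform of $e^{bs}f_3(s)\mathbf 1_{s>0}$ is $\hat f_3(-b+i\omega)$. Applying \eqref{hardy} to $B_*\hat f_3$ and using Lemma \ref{lem:strip}(ii), we get $\|e^{bs}f_3\|_0\le C$. So $\|f_3\|_t\le Ce^{-bt}$. For small $h$, therefore,
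\begin{equation}\label{fast}
e^{\sigma_ht/2}\|f_2+f_3\|_t\le Ce^{-\delta t/2},\qquad t\ge0 .
\end{equation}

\emph{Step 3: the slowest modes.} We show that, uniformly in $f$ and $t\ge0$,
\begin{equation}\label{slow}
e^{\sigma_ht/2}\|f_1\|_t\le\sqrt M+C\sqrt\delta+o(1)\qquad(h\to0).
\end{equation}
All retained eigenvalues have $a_k\ge\sigma_h/2$. By \eqref{group}, it is enough to bound $w_k/|B'(\lambda_k)|$ on the modes of $f_1$.

If $\Gamma=1$, then $\alpha=0$ and $M=1$. The inequality $a_k\le\delta$ forces $\cos u_k\le C\sqrt\delta$, and \eqref{weights} gives \eqref{slow}.

If $\Gamma<1$, then $\alpha>0$. For small $h$, the modes of $f_1$ satisfy $|a_k-\alpha|\le\delta$ and $|u_k|\le u_\Gamma+o(1)$. By \eqref{gap} and Lemma \ref{lem:strip}(i), their imaginary parts are separated by at least $2\pi/(T+\delta)$. Lemma \ref{lem:sums}(ii) therefore allows the constant weights
\[
w_k=\frac T{1-e^{-2\alpha T}}+C\delta .
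\]
The function $2\sinh(a\tau)/\tau$ increases in both $a$ and $\tau$. So \eqref{re} and \eqref{der} give
\[
\frac1{|B'(\lambda_k)|}\le\frac{2\sinh((\alpha+\delta)T)}T+o(1).
\]
Since $2\sinh(\alpha T)/(1-e^{-2\alpha T})=e^{\alpha T}=\sqrt M$, \eqref{slow} follows.

\emph{Step 4: conclusion.} Given $\epsilon>0$, choose first $\delta$ small and then $t_0$ large. By \eqref{output}, \eqref{fast} and \eqref{slow},
\[
\limsup_{h\to0}\ \sup_{t\ge t_0}e^{\sigma_ht}\cE_h(t)\le M+\epsilon .
\]
If $\Gamma=1$, then $e^{\sigma_ht}\cE_h(t)\le e^{\sigma_ht_0}\to1$ on $[0,t_0]$. As $M_h\ge1$, we obtain $M_h\to1$.

Let $\Gamma<1$. For $|u|<u_\Gamma$ we have $r^2\le e^{-\sigma\tau}$ and $\tau\lfloor t/\tau\rfloor\ge t-T$. Thus $\cE(t)\le Me^{-\sigma t}$, and Theorem \ref{thm:env} gives $\limsup\cE_h(t)\le Me^{-\sigma t}$ for each $t\ge0$. Apply this on a fine finite grid in $[0,t_0]$, and use that $\cE_h$ is nonincreasing. Together with the bound for $t\ge t_0$, this gives $\limsup M_h\le M$. Conversely, $\cE(t)=1$ for $t<T$. So Theorem \ref{thm:env} gives $\liminf M_h\ge e^{\sigma t}$ for every $t<T$, and hence $\liminf M_h\ge M$.
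\end{proof}

\section{Maximal Decay Rate and Optimal Feedback Gain}\label{sec:gain}

It remains to evaluate \eqref{limits} and to maximize over the gain. Recall that $Z=\sqrt{1-\Gamma}$.

\begin{theorem}\label{thm:gain}
Let $\Gamma\in(0,1)$, and put $\sigma_{\max}=\sup_{\xi>0}\sigma(\Gamma,\xi)$.
\begin{enumerate}
\item[(i)] For FD and every $\xi>0$,
\[
\sigma=Z\artanh\frac{2\xi Z}{1+\xi^2},\qquad T=\frac2Z,\qquad M=\frac{1+2\xi Z+\xi^2}{1-2\xi Z+\xi^2},\qquad\cE(t)=M^{-\lfloor t/T\rfloor}.
\]
The unique optimal gain is $\xi_*=1$, and $\sigma_{\max}=Z\artanh Z$.
\item[(ii)] For FEM, $T=2/\min\{1,(1+2\Gamma)Z\}$. For $0<\xi\le1$,
\[
\sigma=\min\Big\{\log\frac{1+\xi}{1-\xi},\ (1+2\Gamma)Z\log\Big|\frac{Z+\xi}{Z-\xi}\Big|\Big\},
\]
where a term with a vanishing denominator is $+\infty$. The unique optimal gain among all $\xi>0$ is the only root $\xi_*\in(Z,1)$ of
\begin{equation}\label{xistar}
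\artanh\xi_*=(1+2\Gamma)Z\artanh(Z/\xi_*).
\end{equation}
For $0<\xi\le\xi_*$, we have $\sigma=\log\frac{1+\xi}{1-\xi}$, the rate \eqref{pderate} of the wave equation. As $\Gamma\to1$, we have $\xi_*\sim k_0Z$ and $\sigma_{\max}\sim2k_0Z$, where $k_0\approx1.83$ is the root in $(1,\infty)$ of $k=3\artanh(1/k)$.
\item[(iii)] For both schemes and fixed $\Gamma$, mesh-dependent gains do no better in the limit: $\sup_{\xi>0}\sigma_h(\Gamma,\xi)\to\sigma_{\max}$ as $h\to0$. If $\sigma_h(\Gamma,\xi_h)\to\sigma_{\max}$, then $\xi_h\to\xi_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z=\cos u\in[Z,1]$.

(i) Here $\ell=\artanh\frac{2\xi z}{1+\xi^2}$ increases with $z$, and $\tau=2/z$ decreases. All the extrema are therefore reached as $z\to Z$. The quantity $2\xi/(1+\xi^2)$ has its only maximum at $\xi=1$.

(ii) The function $2/\tau=(3-2z^2)z$ is concave, which gives $T$. Also
\[
2a=s(z):=(3-2z^2)\,z\log\Big|\frac{z+\xi}{z-\xi}\Big| .
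\]
Let $\xi\le1$. On $(\xi,1]$, both $3-2z^2$ and $z\artanh(\xi/z)$ are positive and decreasing, so $s$ decreases. On $(0,\xi)$, put $x=z/\xi\ge z$. The power series of $\artanh$ shows that $\artanh x\le x+\frac{x^3}{3(1-x^2)}$. Hence
\[
\frac{zs'(z)}{s(z)}=1-\frac{4z^2}{3-2z^2}+\frac x{(1-x^2)\artanh x}\ge\frac{3-6z^2}{3-2z^2}+\frac3{3-2x^2}\ge\frac{6(1-z^2)}{3-2z^2}>0 .
\]
It follows that $\sigma=\min\{s(1),s(Z)\}$, and that $\sigma=s(1)=2\artanh\xi$ when $\xi\le Z$.

As $\xi$ runs from $Z$ to $1$, the value $s(1)$ increases strictly to $+\infty$, while $s(Z)$ decreases strictly from $+\infty$. They are equal exactly once, at the root of \eqref{xistar}. For $\xi\ge1$, each $s(z)$ decreases strictly in $\xi$. Thus $\sigma=s(1)$ increases strictly on $(0,\xi_*]$, and $\sigma$ decreases strictly afterwards.

With $\xi_*=kZ$, equation \eqref{xistar} becomes
\[
Z^{-1}\artanh(kZ)-(3-2Z^2)\artanh(1/k)=0 .
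\]
The left side increases in $k$. As $Z\to0$, it converges pointwise on $(1,\infty)$ to the strictly increasing function $k-3\artanh(1/k)$. So the root tends to $k_0$, and $\sigma_{\max}=2\artanh\xi_*\sim2k_0Z$.

(iii) Set $\sigma(\Gamma,0)=\sigma(\Gamma,\infty)=0$. We claim that
\[
\limsup_{h\to0}\sigma_h(\Gamma,\xi_h)\le\sigma(\Gamma,\bar\xi)\qquad\text{whenever }\xi_h\to\bar\xi\in[0,\infty].
\]
Write $R_\xi$ for $R$, with $R_0=-\zeta(-\theta)/\zeta(\theta)$ and $R_\infty=1$. Take $|u|<u_\Gamma$ with $R_{\bar\xi}(u)\ne0$. On a fixed small disc around $u$, the functions $R_{\xi_h}$ converge uniformly to $R_{\bar\xi}$, so they have uniformly bounded logarithms. The Rouch\'e argument of Lemma \ref{lem:chain} gives a root $\theta=u+O(h)$ of $W=R_{\xi_h}$, and hence a retained eigenvalue. By \eqref{impart} and \eqref{param}, its real part tends to $\tau(u)^{-1}\log|R_{\bar\xi}(u)|$. Optimizing over $u$ proves the claim. Both assertions now follow from the compactness of $[0,\infty]$, Theorem \ref{thm:rate} at $\xi=\xi_*$, and the uniqueness of $\xi_*$.
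\end{proof}

For FEM we have $d\ge1$ and $|\zeta|\le1$ on $I$. So \eqref{symbols} gives, for all $\xi>0$ and $\Gamma\in(0,1)$,
\[
\sigma^{FEM}(\Gamma,\xi)\ge\sigma^{FD}(\Gamma,\xi)>\frac{2\xi}{1+\xi^2}(1-\Gamma).
\]
The right side already exceeds every exponent allowed in \eqref{OE}. At $\xi=1$ it is four times the largest one. Moreover, $(1+2\Gamma)Z\ge1$ exactly when $\Gamma\le\sqrt3/2$. For such $\Gamma$ and $\xi\le\xi_*$, the filtered FEM model recovers both the rate and the constant of \eqref{pderate} as $h\to0$.

At $\xi=\xi_*$, the function $r$ has a zero in $(-u_\Gamma,u_\Gamma)$ for both schemes. Let $|u|<u_\Gamma$ with $r(u)>0$, and let $u_k\to u$. By \eqref{output} and Lemma \ref{lem:chain}, the energy inner product of two consecutive normalized eigenvectors has modulus
\[
\frac{2\sqrt{a_ka_{k+1}}}{|\lambda_k+\bar\lambda_{k+1}|}\longrightarrow\frac{\ell(u)}{\sqrt{\ell(u)^2+\pi^2}} .
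\]
This limit tends to $1$ as $u$ approaches the zero of $r$. Thus the retained eigenvectors are not a uniform Riesz basis at the optimal gain, although Theorem \ref{thm:main} holds there.

\section{Numerical Values}

Table \ref{tab} compares the largest exponent in \eqref{OE} with the limits of Theorem \ref{thm:gain}. The entries are rounded evaluations of the formulas above and do not come from simulations.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\Gamma$ & $(1-\Gamma)/4$, from \cite{OE} & $\sigma_{\max}^{FD}$ & $\sigma_{\max}^{FEM}$ & $\xi_*^{FEM}$\\
\midrule
$0.25$ & $0.1875$ & $1.14$ & $3.87$ & $0.959$\\
$0.50$ & $0.1250$ & $0.623$ & $2.98$ & $0.903$\\
$0.75$ & $0.0625$ & $0.275$ & $1.98$ & $0.758$\\
$0.99$ & $0.0025$ & $0.0100$ & $0.368$ & $0.182$\\
\bottomrule
\end{tabular}
\caption{Maximal energy decay rates as $h\to0$, for $c=L=1$.}\label{tab}
\end{table}

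\section{Conclusions}

For a fixed gain, a filtering parameter bounded away from zero, and a sufficiently fine uniform mesh, both filtered models decay at the rate given by their spectral abscissa, with a mesh-independent constant. The limits of the best rate and of the best constant are given by \eqref{limits}. These limits distinguish the two schemes. Finite Differences should be used with the gain $\xi=c$. Finite Elements should be used with the smaller gain determined by \eqref{xistar}, at which the lowest and the highest retained frequencies decay equally fast. Filters with $\Gamma\to0$ as $h\to0$, nonuniform meshes, and time discretizations are not covered here.

\end{document}
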